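\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Maximizing Every Processor's Average Profit: A Pseudo-polynomial
Algorithm with Nearly Logarithmically Many Rejected Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ tasks with positive integer profits and times, whose
totals are $S$ and $T$. They are to be distributed among $m$ processors
so that the smallest average profit is as large as possible. When $m$ is
part of the input, this problem is strongly NP-hard. We give a
deterministic algorithm, polynomial in $S$ and $T$ for general $m$, that
rejects $O(\log(ST)(\log\log(ST))^2)$ tasks and gives every processor at
least the optimal value of the original instance. For arbitrary binary
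data, $1-\epsilon$ times that value is reached in time polynomial in the
input length and $1/\epsilon$, with
$O(\log(n/\epsilon)(\log\log(n/\epsilon))^2)$ rejections. The same method
solves the multiple knapsack problem with polynomially bounded integer
weights up to an additive error of $O(\log n(\log\log n)^2)$ times the
largest profit. For such weights, the logarithmic guarantee known for bin
packing therefore holds, up to a factor $(\log\log n)^2$, with the loss
counted in single items instead of whole bins.
\end{abstract}

\section{Introduction}
Let $a_1,\cdots,a_n$ and $b_1,\cdots,b_n$ be positive integers with sums
$S$ and $T$. In the n-vehicle exploration problem, also called the
airplane refueling problem, they are the tank volumes and consumption
rates of vehicles that share fuel, and one looks for the best order in
which the vehicles stop. Gamzu and Segev [9] gave an approximation scheme
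for it, and Harks [12] recently proved it NP-complete. Xu and Cui [18]
introduced a multi-task variant in which the vehicles form $m$ groups and
each group stays together. The problem is
\begin{equation}\label{map}
\max_{I_1,\cdots,I_m}\ \min_{1\le j\le m}\
\frac{\sum_{i\in I_j}a_i}{\sum_{i\in I_j}b_i},
\end{equation}
where $I_1,\cdots,I_m$ is a partition of $\{1,\cdots,n\}$ into nonempty
sets. Reading $a_i$ as the profit and $b_i$ as the time of a task, they
called it maximizing average profit (MAP). They proved that MAP is
strongly NP-hard for general $m$, solved it in time $O(mn(ST)^{m-1})$,
and left its approximation to later work.

Unless P=NP, the exponent $m-1$ cannot be replaced by a constant. We ask
how many tasks are responsible for this difficulty. That is, how many
tasks must be rejected before the optimal value of (\ref{map}) can be
reached efficiently on all $m$ processors? A greedy argument needs $m-1$
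rejections (Lemma \ref{split} below).

The question contains a basic one about packing. Fix a target $r$. A task
with $a_i\ge rb_i$ acts as a bin of capacity $a_i-rb_i$, and any other
task acts as an item of size $rb_i-a_i$. With exactly $m$ tasks of the
first kind, we are asking how few items an algorithm must leave out when
all items fit into the bins. For bin packing, Karmarkar and Karp [15] use
$O(\log^2\OPT)$ extra bins, and Hoberg and Rothvoss [13] use
$O(\log\OPT)$. Recent preprints [6, 16] show that a constant number of
extra bins is NP-hard to achieve for general rational sizes. However, one
bin may hold very many items, so these upper bounds say little about the
number of items left out. The approximation schemes for multiple knapsack
[5, 14] lose a fixed fraction of the profit. The additive schemes of
Buchem, Rohwedder, Vredeveld and Wiese [4] allow an error of a fixed
fraction of the largest size on every machine.

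In this paper, we show that nearly logarithmically many rejections
suffice in pseudo-polynomial time, whatever the number of processors and
the number of tasks on each. For polynomially bounded data, where MAP is
already NP-hard, the algorithm is polynomial and rejects
$O(\log n(\log\log n)^2)$ tasks. We also obtain a fully polynomial scheme
with rejections for arbitrary data, and an additive guarantee for multiple
knapsack with bounded integer weights.

The proof rounds a configuration linear program. By an argument of Gomory
[10] (see also [8]), each configuration may be taken to consist of a part
of polylogarithmic volume and a few long runs of equal items. The small
part is rounded with the discrepancy method for ordered lists [1, 3, 7],
applied to nested parcels that resemble the containers of [13]. The long
runs are the main difficulty, since one misplaced run moves very many
items. We preserve their counts and first moments on suitable intervals.
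Each run can then be replaced by a mixture of real items with almost the
same total, using the shadow construction of Beiglb\"ock and Juillet [2].
This requires giving up some bins for every cluster of item sizes. When
there are many clusters, sums of a few items lie densely, as in the
addition theorems of S\'ark\"ozy [17], and those bins can be refilled with
proportionally smaller waste. The number of clusters thus cancels from the
final bound.

The paper is arranged as follows. Section 2 defines the models and their
relaxation. Section 3 proves the rounding theorem. Section 4 derives the
algorithms for MAP and multiple knapsack. Section 5 lists what remains
open.

\section{The models}
\begin{definition}[Maximizing average profit with rejection]
Let $2\le m\le n$, and let $\OPT$ be the value of (\ref{map}) for all $n$
tasks. A solution with $t$ rejections deletes at most $t$ tasks and
partitions all the others into $m$ nonempty groups. Its value is the
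smallest ratio of total profit to total time among these groups.
\end{definition}

A group has ratio at least $r$ exactly when the numbers $a_i-rb_i$ in it
have a nonnegative sum. This leads to the second model.

\begin{definition}[Signed partition]
Given positive integers $n,m,U$ and at most $n$ numbers $c_i\in[-1,n]$,
all multiples of $1/U$, partition them into $m$ nonempty groups with
nonnegative sums.
\end{definition}

We call a nonnegative number a \emph{source}, and a negative number $c_i$
an \emph{item} of size $-c_i$. If $\sum c_i<0$, we declare the relaxation
below infeasible. Otherwise we add dummy items of size $1/U$ until the
total is zero. Let $n_z$ be the resulting number of items of size
$z\in\{1/U,2/U,\cdots,1\}$.

\begin{definition}[Relaxation]
An \emph{option} of source $j$ is a triple $(s,s',y)$. Here $s,s'\in[0,1)$
are multiples of $1/U$, and $y=(y_z)$ is a nonnegative integer vector with
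$$\sum_z zy_z=c_j+s-s'.$$
This number is the \emph{capacity} of the option, and the option has $y_z$
\emph{entries} of size $z$. The relaxation asks for nonnegative weights
$x_v$ on the options $v$ such that:
\begin{enumerate}
\item the options of each source have total weight $1$;
\item for each $z$, the weighted number of entries of size $z$ is $n_z$;
\item for each $\theta>0$, the options with $s=\theta$ and those with
$s'=\theta$ have equal total weight;
\item the options with $s=0$ have total weight at least $m$.
\end{enumerate}
\end{definition}

One may think of $s$ as spare capacity received from the previous source
of a group, and of $s'$ as spare capacity handed to the next.

Throughout, $\Lambda$ is the larger of $\lceil\log_2(4n^2U)\rceil$ and a
sufficiently large absolute integer constant. There are at most
$2^\Lambda$ items, including dummies. All constants in $O(\cdot)$ are
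absolute.

\begin{lemma}\label{lp}
If a signed partition exists, the relaxation is feasible. In time
polynomial in $n$ and $U$, we can decide whether the relaxation is
feasible and, if it is, find a solution in which every option of positive
weight satisfies
\begin{equation}\label{sparse}
\sum_z\log_2(1+y_z)\le\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
Distribute the dummies so that every group has sum zero. In each group,
order the sources and the items, and start with $s=0$. Source $j$ takes a
maximal prefix of the remaining items of total size at most $c_j+s$, and
hands the difference $s'$ to the next source. If items remain, then
$s'<1$. If none remain, then $s'=0$, because the group has sum zero. The
last source takes all remaining items. These options, each with weight
$1$, solve the relaxation.

The relaxation has $O(n+U)$ constraints besides nonnegativity. To separate
over its dual, we maximize, for each $j,s,s'$, a linear function over the
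vectors $y$ of the given capacity. The knapsack dynamic program does this
in polynomial time. With lexicographic tie-breaking it returns a vertex of
the convex hull of these vectors. The ellipsoid method [11] therefore
either proves infeasibility or gives a solution using $O(n+U)$ options, all
of them such vertices.

Let $y$ be such a vertex. If distinct integer vectors $0\le y',y''\le y$
had equal total size, then $y$ would be the midpoint of the admissible
vectors $y\pm(y'-y'')$. So all these totals are distinct, and
$\prod_z(1+y_z)\le(n+1)U+1\le2^\Lambda$.
\end{proof}

\section{Rounding analysis}
The first three subsections give the tools, and the fourth combines them.
All measures have finite support. All constructions take polynomial time
for rational data listed explicitly.

\subsection{Ordered lists}
Let $x\in[0,1]^V$. A \emph{list} is a sequence of terms $wx_v$ with
positive coefficients $w$; a variable may occur several times. Each list
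has a positive integer $g$, called its \emph{step}. The next lemma is the
standard linear algebra argument of [1, 3].

\begin{lemma}\label{round}
Suppose that $x$ has $f\ge1$ fractional coordinates, and that we are given
\begin{enumerate}
\item disjoint subsets of $V$, called blocks, on each of which $x$ sums
to $1$;
\item lists such that, for each variable, the sum of $1/g$ over all its
occurrences is at most $1/8$;
\item at most $f/8$ further linear forms.
\end{enumerate}
Then we can change the fractional coordinates within $[0,1]$ so that at
most $3f/4$ remain fractional, and the block sums and further forms are
unchanged. In a list with step $g$ and coefficients at most $w$, the sum
of any consecutive terms changes by at most $2gw$.
\end{lemma}

\begin{proof}
Cut the fractional terms of each list into consecutive segments of $g$
terms and a shorter remainder. There are at most $f/8$ full segments. At
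most $f/2$ blocks contain a fractional coordinate. Fix the sums of these
segments and blocks, and the further forms. This gives at most $3f/4$
equations, so a vertex of their solution set in the cube has at most
$3f/4$ fractional coordinates. A stretch of consecutive terms contains at
most $2g$ fractional terms outside the full segments that lie inside it.
\end{proof}

In the next lemma, \emph{rooms} and \emph{objects} have real sizes. A room
can be matched with one object that is not larger. The difference of their
sizes is the \emph{waste}.

\begin{lemma}\label{match}
Let all sizes lie in an interval of length $W$. Suppose that every interval
contains at most $D$ more rooms than objects. Then there is a matching that
leaves at most $D$ rooms empty and has total waste at most $DW$.
\end{lemma}

\begin{proof}
Sweep the sizes downwards. At each size, first add its rooms to a queue,
and then match its objects with queued rooms as far as possible. Whenever
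the queue is nonempty after a size, its length is the number of rooms minus
the number of objects at the sizes swept since it was last empty. So the
length is at most $D$. The total waste is at most the integral of this
length.
\end{proof}

\subsection{Long runs}
A \emph{run} of size $z$ and length $k$ is a request for $k$ items of size
$z$. We want to serve it with items whose total is just below $kz$, even
if no item of size $z$ is available. We write $\delta_z$ for the unit mass
at $z$.

\begin{lemma}\label{runs}
Let $M\ge1$ runs have sizes $z_t$ and integer lengths $k_t\ge k$, and put
$\nu=\sum_t k_t\delta_{z_t}$. Let $\Delta\ge1$, and let
$R\ge(\Delta+1)(1+\log_2M)$ be an integer. Let $Y$ be a set of at least
$R$ items with sizes in an interval of length $W$. Let $\mu$ be the
counting measure of their sizes after the $R$ smallest are removed. Suppose
that
\begin{align}
\nu(J)&\le\mu(J)+\Delta k&&\text{for every interval }J,\label{local}\\
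\int\phi\,d\nu&\le\int\phi\,d\mu&&\text{for every convex }
\phi:\mathbf R\to[0,\infty).\label{convex}
\end{align}
Then we can give the runs disjoint subsets of $Y$ so that run $t$ receives
total size at most $k_tz_t$, and the shortfalls add up to at most $3RW$.
\end{lemma}

\begin{proof}
We prove the lemma in three steps. The first is the shadow construction of
[2], whose short proof we include.

{\it Step 1.} We serve the runs fractionally, in any order. A
\emph{window} of $\mu$ is its restriction to a closed interval, where part
of the mass at either end may be left out.

Take any run $t$. By (\ref{convex}) with $\phi=1$, the measure $\mu$ has
mass at least $k_t$. Let $\theta$ be the right end of the leftmost window
of mass $k_t$, and let $\bar z$ be the mean of that window. With
$\phi(z)=(\theta-z)^+$, condition (\ref{convex}) gives
$k_t(\theta-z_t)\le k_t(\theta-\bar z)$, so $\bar z\le z_t$. Symmetrically,
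the rightmost window of mass $k_t$ has mean at least $z_t$. Sliding the
window continuously, we find a window $\rho_t$ of mass $k_t$ and mean
$z_t$. Let $[\alpha_t,\beta_t]$ be the smallest interval containing its
support.

Condition (\ref{convex}) survives the removal of the run and its window.
Indeed, given $\phi$, let $\psi\ge\phi$ be the convex function obtained by
replacing $\phi$ with its chord on $[\alpha_t,\beta_t]$. Then
$\int\psi\,d\rho_t=k_t\psi(z_t)$, and $\mu-\rho_t$ vanishes on
$(\alpha_t,\beta_t)$. Hence
$$\int\phi\,d(\nu-k_t\delta_{z_t})\le\int\psi\,d(\nu-k_t\delta_{z_t})
\le\int\psi\,d(\mu-\rho_t)=\int\phi\,d(\mu-\rho_t).$$
So we may continue with the remaining measure, and in the end
$\sum_t\rho_t\le\mu$.

{\it Step 2.} We choose the order so that few windows overlap. In each
round, sort the unserved runs by size, and serve the first, third, fifth,
and so on. There are at most $1+\log_2M$ rounds.

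After a round, let $J$ be a connected component of the union of the open
intervals $(\alpha_t,\beta_t)$ of all runs served so far. All of $\mu(J)$
has been used. Any run that used mass in $J$ has its size in $J$: either
its window is a single point, or $(\alpha_t,\beta_t)$ meets $J$, lies in
$J$, and contains $z_t$. By (\ref{local}), at most $\Delta$ unserved runs
therefore have their sizes in $J$. Since served and unserved runs alternate,
at most $\Delta+1$ runs of this round have their sizes in $J$.

Summing over the rounds, every point lies in at most $R$ of the intervals
$(\alpha_t,\beta_t)$. The same then holds for $[\alpha_t,\beta_t)$, and
$\sum_t(\beta_t-\alpha_t)\le RW$.

{\it Step 3.} We pass to whole items. Let
$F_t(\theta)=\rho_t((-\infty,\theta])$. Give run $t$ the $k_t$ rooms of
sizes
$$\min\{\theta:F_t(\theta)>i\},\qquad i=0,\cdots,k_t-1.$$
Their total is a lower Riemann sum for the quantile function of $\rho_t$.
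It thus lies between $k_tz_t-(\beta_t-\alpha_t)$ and $k_tz_t$. The number
of these rooms of size at most $\theta$ is $\lceil F_t(\theta)\rceil$,
which equals $F_t(\theta)$ unless $\theta\in[\alpha_t,\beta_t)$. So any
interval $J$ contains at most $\mu(J)+R$ rooms in all.

Lemma \ref{match} fills all but $R$ rooms, with waste at most $RW$. The $R$
smallest items of $Y$ fit into any room, and they fill the empty ones with
further waste at most $RW$.
\end{proof}

\subsection{Many different sizes}
To fill a bin \emph{greedily} is to add items as long as one fits. For
sizes at most $1$, this leaves less than $1$ unused, unless the items run
out. When many different sizes are in good supply, we can do much better.

\begin{lemma}\label{flex}
Let $q,K$ be positive integers, and put $N=16K\log_2q$. Suppose that we
have $Q$ bins, each of capacity at least $N$, and items with sizes in
$(0,1]$. Cut $(0,1]$ into $qK$ equal cells. If $q\ge64$, suppose that $q$
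of the cells contain at least $16K+2QN/q$ items each. Then there is a
packing in which the total unpacked size or the total unused capacity is
at most $64Q/q+2$.
\end{lemma}

\begin{proof}
If $q<64$, fill the bins greedily. Now let $q\ge64$. For each bin we set
aside a \emph{kit} of at most $N$ items. Number the cells $1,\cdots,qK$.
At any time during this construction, let $H$ be the set of cells that
still hold at least $16K$ items. At most $QN$ items are used, so
$|H|\ge q/2$.

We claim that, for every $\tau\in[0,2]$, there are disjoint sets $X,X'$ of
remaining items, at most $16K$ in all, such that the size of $X'$ minus the
size of $X$ is within $18/q$ of $\tau$.

Let $p=\max H$. Join two residues modulo $p$ if they differ by an element
of $H$. Every closed neighborhood has at least $|H|$ vertices. The closed
neighborhoods of every third vertex of a shortest path are disjoint, so
each component has diameter at most $3p/|H|\le6K$. The component of $0$
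consists of the multiples of $\gcd H$, and $\gcd H\le p/|H|\le2K$.

Choose a multiple of $\gcd H$ in $[0,2qK]$ within $2K$ of $\tau qK$. Modulo
$p$, it is a signed sum of at most $6K$ elements of $H$. Adding or
subtracting at most $6K+2qK/p\le10K$ copies of $p$ makes this an equality
of integers. Replace every term by a different item from its cell. The
total error is at most $(2K+16K)/(qK)=18/q$, which proves the claim.

A kit is a sequence of such pairs. If the differences obtained so far add
up to $\sigma<1$, take the next pair for $\tau=\sigma+36/q$. Its difference
lies in $[\sigma+18/q,\sigma+54/q]$. By induction, consecutive subset sums
of the differences are at most $54/q$ apart. The total $\sigma$ at least
doubles each time, and it reaches $1$ after at most $\log_2q$ pairs.

To use a kit, put all its sets $X$ into the bin. Add items from outside the
kits until less than $1$ is unused. Then exchange suitable sets $X$ for
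their partners $X'$, so that at most $54/q$ is unused. The rest of this kit
is released for later bins.

Let the capacities be $C_1,\cdots,C_Q$. Let $e\ge0$ be the largest index
such that the total item size is at least $C_1+\cdots+C_e$. Keep only the
kits of bins $1,\cdots,e-1$, and fill these bins in order. When bin $i$ is
reached, the kits still kept have total size at most
$(e-i)N\le C_{i+1}+\cdots+C_e$. So the other unpacked items have total size
at least $C_i$, and they suffice. Finally, fill bins $e$ and $e+1$ greedily,
if they exist. Unless all items are packed, the first $\min(e+1,Q)$ bins
have at most $54Q/q+2$ unused. If $e=Q$, this bounds the unused capacity.
If $e<Q$, it bounds the unpacked size, by the choice of $e$.
\end{proof}

\subsection{The rounding theorem}
\begin{theorem}\label{core}
There is an integer $L=L(n,U)=O(\Lambda\log^2\Lambda)$, nondecreasing in
$n$ and $U$, with the following property. If the relaxation of a signed
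partition instance is feasible, then in time polynomial in $n$ and $U$ we
can find at least $m-L$ disjoint nonempty groups with nonnegative sums,
such that the numbers outside these groups have sum at least $-L$.
\end{theorem}

\begin{proof}
Start from the solution $x$ of Lemma \ref{lp}. Steps 1--3 choose one option
for each source, and we regard the source as a bin with the capacity of
that option. Steps 4--6 pack the items into these bins. Step 7 joins the
bins into groups.

{\it Step 1. Runs and marked options.}
In an option of capacity greater than $\Lambda^{14}$, each size $z$ with
$y_z\ge\Lambda^{13}$ gives a run of size $z$, length $y_z$ and \emph{level}
$\lfloor\log_2y_z\rfloor$. Other options have no runs. Entries outside runs
are \emph{light}. By (\ref{sparse}), the levels of the runs of one option
add up to at most $\Lambda$, and its light entries have total size at most
$\Lambda^{14}$. A run of option $v$ puts \emph{mass} $x_vy_z$ at the point
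$z$.

Put $K=\Lambda^4$. Let $q$ be the largest power of two with the following
property: when $(0,1]$ is cut into $qK$ equal \emph{coarse} cells, at least
$q$ of them have mass at least $\Lambda^8$. Put $q=1$ if there is no such
power. Clearly $q\le2^\Lambda$. Halve each coarse cell into two \emph{fine}
cells, and call a fine cell \emph{rich} if its mass is at least $\Lambda^8$.
By the choice of $q$, fewer than $2q$ fine cells are rich. A \emph{class}
consists of the runs of one level in one rich cell. There are at most
$2q\Lambda$ classes.

For $1\le\ell\le\Lambda$ put
$$g_\ell=\lceil16\Lambda/\ell\rceil,\qquad
\lambda=1+\lceil\log_{4/3}\Lambda^5\rceil,\qquad
G_\ell=8\lambda g_\ell+4.$$
In each class of level $\ell$, scan the runs from the smallest size upwards.
For each run, claim the weight of its option, until a total of $G_\ell$ has
been claimed or the class is exhausted. The last claim may be partial.
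Independently, do the same from the largest size downwards. Also claim the
whole weight of every option that has a run outside the rich cells. These
last options have total weight at most $2qK\Lambda^8/\Lambda^{13}\le q$.

Split each option into a \emph{marked} copy, whose weight is the largest
claim on it, and an unmarked copy with the remaining weight. Discard copies
of weight zero. The total marked weight is at most
\begin{equation}\label{marked}
q+4q\sum_{\ell=1}^{\Lambda}G_\ell=O(q\Lambda\log^2\Lambda).
\end{equation}
Suppose that a class of level $\ell$ has unmarked runs, and let $\alpha$
and $\beta$ be their smallest and largest sizes. Neither scan went past an
unmarked run. Hence
\begin{equation}\label{flank}
\begin{gathered}
\text{the marked runs of the class have mass at least }2^\ell G_\ell\\
\text{in each of }(-\infty,\alpha]\text{ and }[\beta,\infty).
\end{gathered}
\end{equation}

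{\it Step 2. Parcels of light entries.}
Order the light entries of an option, and let $X$ be their total size. For
each integer $0\le i\le X$, cut the sequence at the largest prefix sum not
exceeding $i$. This sum lies in $(i-1,i]$. We get $\lfloor X\rfloor$ parts
between consecutive cuts, and possibly a last part. Each part has size in
$(0,2)$ and is called a \emph{parcel of height $0$}. Every nonempty suffix
of a part is also a parcel of height $0$.

Following the binary expansion of $\lfloor X\rfloor$, divide the first
$\lfloor X\rfloor$ parts into consecutive batches whose lengths are distinct
powers of two. Build a complete binary tree over each batch. A node over
$2^\eta$ parts is a \emph{parcel of height $\eta$}. Its size lies in
$(2^\eta-1,2^\eta+1)$. All heights are at most
$h=\lceil14\log_2\Lambda\rceil$.

The children of the option are the roots of these trees and the last part.
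The children of a parcel of positive height are its two halves. The children
of a parcel of height $0$ are its first entry and, if nonempty, the rest of
the parcel. Every option and every parcel owns one room for each child, of
the same size as the child. The \emph{kind} of the room is the height of
the child, or ``entry'' if the child is an entry. There are $h+2$ kinds, and
the sizes of each kind lie in an interval of length $2$.

{\it Step 3. Choosing the options.}
We use three sorts of variables. Each option has its weight, and the options
of a source form a block. Each parcel has a variable of its own, initially
equal to the weight of its option. Finally, each item has a block of
variables, one for each \emph{destination}. The destinations are ``light'',
the individual classes, and one more for the runs outside the rich cells.
For an item of size $z$, the initial value is the weighted number of entries
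of size $z$ in that destination, divided by $n_z$.

The following \emph{ordinary lists} have all coefficients equal to $1$:
\begin{enumerate}
\item for each kind, its rooms in order of size, each represented by the
variable of its owner;
\item for each height, its parcels in order of size;
\item for each destination, its item variables in order of size;
\item the options with $s>0$ in order of $s$, and the options with $s'>0$
in order of $s'$;
\item the marked options, in any order.
\end{enumerate}
A variable occurs at most $d=h+5$ times in these lists. We give them step
$16d$. In addition, each class of level $\ell$ has a \emph{run list} with
step $g_\ell$. It holds the unmarked runs of the class in order of size,
with their lengths as coefficients. For each variable, the ordinary lists
contribute at most $1/16$ to the sum of reciprocal steps. So do the run
lists, because the levels in one option add up to at most $\Lambda$.

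We apply Lemma \ref{round} repeatedly until all variables are integral.
There are $2^{O(\Lambda)}$ variables, so we know in advance a bound
$P=O(\Lambda)$ on the number of phases. Put
$$D=64dP=O(\Lambda\log\Lambda),\qquad\Delta=1+4Pg_1=O(\Lambda^2).$$

It remains to specify the further forms. For each class with unmarked runs,
partition the multiples of $1/U$ in $[\alpha,\beta]$ into consecutive
\emph{pieces} $Z$ such that
\begin{equation}\label{piece}
\operatorname{diam}Z\le\operatorname{dist}(Z,\{\alpha,\beta\})/\Delta.
\end{equation}
To do so, make $\alpha$ and $\beta$ singletons, cut at the midpoint, and cut
each half at the distances $(1+1/\Delta)^i/U$, $i\ge0$, from its outer end.
This gives $O(\Delta\Lambda)$ pieces. For each piece take two forms: the
mass of the unmarked runs of the class in that piece, and the first moment
of this mass. There are $O(q\Lambda^4)$ forms in all.

Let $f$ be the number of fractional variables at the start of a phase. The
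phase is \emph{early} if $f\ge q\Lambda^5$, \emph{middle} if
$q<f<q\Lambda^5$, and \emph{late} otherwise. We impose the further forms in
the early phases only; their number is then at most $f/8$. There are at most
$\lambda$ middle phases. Let $x^*$ be the vector after all early and middle
phases. It has at most $q$ fractional coordinates. Each phase multiplies a
common denominator by a determinant of polynomial bit length, so the whole
rounding takes polynomial time.

Call a variable \emph{chosen} if its final value is $1$. Every stretch of
an ordinary list has changed by at most $D/2$. Initially, the rooms and the
parcels of each height had equal weight at every size. The same was true of
the entry rooms and the light items, and of the positive values of $s$ and
of $s'$. Thus, for each of these pairs,
\begin{equation}\label{balance}
\text{the numbers chosen in any interval differ by at most }D.
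\end{equation}

Call a bin \emph{flexible} if its chosen option has a run and is either
marked or fractional in $x^*$. Call the other bins \emph{fixed}. Flexible
bins have capacity greater than $\Lambda^{14}$. By (\ref{marked}) and the
list of marked options, their number is
\begin{equation}\label{Q}
Q=O(q\Lambda\log^2\Lambda).
\end{equation}

{\it Step 4. Packing the light parts.}
For each kind, apply Lemma \ref{match} to the rooms whose owners are chosen.
The objects are the chosen parcels of that height or, for entry rooms, the
items with destination ``light''. By (\ref{balance}), at most $(h+2)D$ rooms
stay empty, and the total waste is at most $2(h+2)D$.

Start from the rooms of a fixed bin and follow the matching downwards. Each
object is in at most one room, so this gives disjoint trees for different
bins. Put the items of each tree into its bin. The rooms of a parcel add up
exactly to its size. Therefore these items fit into the space of the light
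entries of the bin. The unused part of that space consists of the waste and
the empty rooms in the tree.

{\it Step 5. Packing the runs.}
If $q\ge64$, take $q$ coarse cells of mass at least $\Lambda^8$. By the list
of light items, each contains at least $\Lambda^8-D$ items whose destination
is not ``light''. Reserve $\lceil\Lambda^8/2\rceil$ of these items in each
such cell for Step 6.

All runs of fixed bins are unmarked, so they belong to classes. Consider a
class of level $\ell$ that contains such a run, and put
$k=2^\ell>\Lambda^{13}/2$. We apply Lemma \ref{runs} to the runs of fixed
bins in this class, whose measure we call $\nu$. The set $Y$ consists of the
unreserved items whose destination is this class. There are at most
$n\Lambda$ runs, so we may take $R=O(\Lambda^3)$. Also $W=1/(2qK)$.

Let $\mu_0$ be the initial mass distribution of the class, and let
$\nu_0\le\mu_0$ be its unmarked part. By (\ref{flank}), $Y$ has more than
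$R$ items. The measure $\mu$ of Lemma \ref{runs} satisfies
\begin{equation}\label{real}
|\mu(J)-\mu_0(J)|\le D+\Lambda^8+R\le k
\end{equation}
for every interval $J$. Let $e_1$ and $e_2$ be the changes of the unmarked
mass distribution during the early and the middle phases, respectively.
Options of fixed bins with runs already have value $1$ in $x^*$. So
$\nu\le\nu_0+e_1+e_2$. The coefficients in the run list are less than $2k$,
and Lemma \ref{round} gives
\begin{equation}\label{errors}
|e_1(J)|,\ |(e_1+e_2)(J)|\le(\Delta-1)k,\qquad
|e_2(J)|\le4\lambda g_\ell k.
\end{equation}
Together with (\ref{real}), this proves (\ref{local}).

To prove (\ref{convex}), let $\phi\ge0$ be convex and put
$\Phi=\max\{\phi(\alpha),\phi(\beta)\}$. Then $\phi\le\Phi$ on
$[\alpha,\beta]$, and $\phi\ge\Phi$ on at least one of the half-lines in
(\ref{flank}). Let $\tilde\phi$ equal $\phi$ on $[\alpha,\beta]$, equal
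$\Phi$ on one such half-line, and vanish elsewhere. Then
$0\le\tilde\phi\le\min(\phi,\Phi)$. Every superlevel set of $\tilde\phi$ is
a union of at most two intervals. Integrating over these sets and using
(\ref{real}), (\ref{flank}) and (\ref{errors}), we get
\begin{gather}
\int\phi\,d\mu\ge\int\tilde\phi\,d\mu_0-2k\Phi
\ge\int\phi\,d\nu_0+(G_\ell-2)k\Phi,\label{supply}\\
\int\phi\,de_2=\int\tilde\phi\,de_2\le8\lambda g_\ell k\Phi.\label{middle}
\end{gather}

For $e_1$ we use the further forms. For a piece $Z$, let
$$E_Z(\theta)=\int_Z(z-\theta)^+\,de_1(z).$$
On $Z$, the measure $e_1$ has zero mass and zero first moment. Hence $E_Z$
vanishes outside $(\min Z,\max Z)$. Inside this interval, (\ref{errors}) and
(\ref{piece}) give
$$|E_Z(\theta)|\le\Delta k\operatorname{diam}Z
\le k\min(\theta-\alpha,\beta-\theta).$$
These intervals are disjoint for different pieces. Let $\phi'$ be the right
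derivative of $\phi$, which is nondecreasing. Taylor's formula yields
\begin{align}
\int\phi\,de_1&=\sum_Z\int E_Z(\theta)\,d\phi'(\theta)
\le k\int_\alpha^\beta\min(\theta-\alpha,\beta-\theta)\,d\phi'(\theta)
\nonumber\\
&=k\Big(\phi(\alpha)+\phi(\beta)
-2\phi\Big(\frac{\alpha+\beta}{2}\Big)\Big)\le2k\Phi.\label{early}
\end{align}
Since $G_\ell=8\lambda g_\ell+4$, inequalities
(\ref{supply})--(\ref{early}) prove (\ref{convex}).

Lemma \ref{runs} now fills the space of these runs. Over all classes, the
unused space is at most
$$2q\Lambda\cdot\frac{O(\Lambda^3)}{2qK}=O(1).$$

{\it Step 6. Packing the flexible bins.}
Apply Lemma \ref{flex} to the flexible bins, which are still empty, and to
all items not yet packed. Here $N=O(\Lambda^5)\le\Lambda^{14}$. By
(\ref{Q}), $16K+2QN/q=O(\Lambda^6\log^2\Lambda)$, so the reserved items meet
the hypothesis. Again by (\ref{Q}), the bound in the lemma is
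$O(\Lambda\log^2\Lambda)$. Then fill greedily the rooms left empty in the
trees of Step 4.

We claim that the unpacked items now have total size
$O(\Lambda\log^2\Lambda)$. This is clear if no item is left, or if Lemma
\ref{flex} bounded the unpacked size. Otherwise, that lemma bounded the
unused capacity of the flexible bins, and each formerly empty room has less
than $1$ unused. The unused capacity of all bins is then at most
$$O(\Lambda\log^2\Lambda)+3(h+2)D+O(1)=O(\Lambda\log^2\Lambda).$$
Let $s_j,s'_j$ belong to the chosen option of source $j$. Integrating
(\ref{balance}) gives $\sum_j(s_j-s'_j)\ge-D$. The total item size equals
the sum of the sources, so it exceeds the total capacity by at most $D$. The
claim follows.

{\it Step 7. Forming the groups.}
Apply Lemma \ref{match} with the positive $s'_j$ as rooms and the positive
$s_j$ as objects. By (\ref{balance}), at most $2D$ objects stay unmatched.
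Draw an arc from $j$ to $j'$ when $s_{j'}$ is matched to $s'_j$, so that
$s_{j'}\le s'_j$. The sources split into paths and cycles.

Along a cycle, the capacities $c_j+s_j-s'_j$ add up to at most $\sum c_j$.
Along a path starting at $j_0$, they add up to at most $\sum c_j+s_{j_0}$.
At least $m-D$ sources have $s_j=0$, by the list of options with $s>0$.
Each of them starts a path. The sources of this path and the items in their
bins form a group with nonnegative sum. At most $2D$ other paths exist, and
each has sum at least $-1$, including its items. So these paths, the cycles
and the unpacked items together have sum at least
$-O(\Lambda\log^2\Lambda)$. Deleting the dummies only increases the sums.
\end{proof}

\section{Pseudo-polynomial algorithm}
Theorem \ref{core} gives slightly too few groups, and a remainder with a
small deficit. In this section we remove both defects by rejecting tasks.
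The missing groups cost one rejection each.

\begin{lemma}\label{split}
Suppose that some real numbers, at least $m$ of them nonnegative, are
partitioned into at least $m-t$ nonempty groups with nonnegative sums. After
deleting at most $t$ negative numbers, we can partition the rest into
exactly $m$ such groups.
\end{lemma}

\begin{proof}
If there are more than $m$ groups, merge some. While there are fewer than
$m$, some group contains two nonnegative numbers. Start a new group with one
of them, and move negative numbers of the old group into it one at a time.
If a number would make the new sum negative, delete that number and stop.
In this case the old group has lost a negative total. If this never happens,
the old group has no negative number left. In both cases we obtain two
nonempty groups with nonnegative sums.
\end{proof}

\begin{theorem}\label{scheme}
For general $m\ge2$ and rational $0<\epsilon<1/2$, a deterministic
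algorithm finds a solution of MAP of value at least $(1-\epsilon)\OPT$ with
$$O\big(\log(n/\epsilon)\,(\log\log(n/\epsilon))^2\big)$$
rejections. Its running time is polynomial in the input length and
$1/\epsilon$.
\end{theorem}

\begin{proof}
Put $U=\lceil n^2/\epsilon\rceil$, $L=L(n,U)$ and $t=L+2$. Given a rational
$r\ge0$, we first show how to either certify $\OPT<r$ or find a solution of
value at least $(1-\epsilon)r$ with $3L+4$ rejections.

{\it Step 1.} Call task $i$ negative if $a_i<rb_i$. If fewer than $m$ tasks
are nonnegative, then $\OPT<r$. Otherwise, if at most $t$ tasks are
negative, reject them and form any $m$ nonempty groups.

In the remaining case, call the $t$ tasks with the largest values of
$rb_i-a_i$ \emph{special}, and let $u>0$ be the smallest of these $t$
values. Put
$$c_i=\frac{a_i-rb_i}{u},\qquad
c'_i=\frac{a_i-(1-\epsilon)rb_i}{u}\ge c_i.$$
Set aside the \emph{tiny} tasks, those with $-1/n<c_i<0$. Put $\hat c_i=-1$
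for the special tasks, and $\hat c_i=\min\{n,\lceil Uc_i\rceil/U\}$ for the
others. The numbers $\hat c_i$ form a signed partition instance.

If $\OPT\ge r$, this instance has a solution. Indeed, every group of an
optimal partition keeps a nonnegative task. Its sum can decrease only
through the cap $n$, and a group with a capped number has a positive sum. So
if the relaxation is infeasible, Lemma \ref{lp} certifies $\OPT<r$.

{\it Step 2.} Otherwise apply Theorem \ref{core}. Merge the tasks outside
its groups, the tiny tasks, and every group containing a special task into
one set. Reject the special tasks. The sum of $c_i$ over the rest of this
set is at least $-L+t-1-n/U\ge0$.

Each other group has a nonnegative sum of $c'_i$. This is clear if it has no
negative task. If it has a negative task $i$, then
$c'_i-c_i=\epsilon rb_i/u\ge\epsilon|c_i|\ge\epsilon/n$. This covers the
total rounding error of the group, which is at most $n/U$.

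Thus the unrejected tasks are partitioned into at least $m-L-t$ nonempty
groups with nonnegative sums of $c'_i$. No nonnegative task has been
rejected. Lemma \ref{split} gives exactly $m$ groups after at most $L+t$
further rejections. The total is at most $L+2t=3L+4$.

{\it Step 3.} The procedure succeeds for $r=0$ and fails for $r>S$. By
bisection on the multiples of $\epsilon/T$, find an $r$ at which it
succeeds while it fails at $r+\epsilon/T$. Since $\OPT\ge1/T$, we have
$r>\OPT-\epsilon/T\ge(1-\epsilon)\OPT$. The solution for $r$ has value at
least $(1-2\epsilon)\OPT$. Replacing $\epsilon$ by $\epsilon/2$ finishes the
proof, since $\Lambda=O(\log(n/\epsilon))$.
\end{proof}

The number of rejections grows so slowly with $1/\epsilon$ that the error in
the objective can be removed altogether.

\begin{theorem}\label{exact}
For general $m\ge2$, a deterministic algorithm finds a solution of MAP of
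value at least $\OPT$ with $O(\log(ST)(\log\log(ST))^2)$ rejections. Its
running time is $(ST)^{O(1)}$, with an exponent independent of $m$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{scheme} with $\epsilon=1/(2ST^2)$, noting that
$m\le n\le S$. Since $\OPT\le S$, the value found is greater than
$\OPT-1/T^2$. This value and $\OPT$ are both fractions with denominators at
most $T$. Two distinct such fractions differ by at least $1/T^2$, so the
value is at least $\OPT$.
\end{proof}

In the multiple knapsack problem, $n$ items with weights $w_i$ and
nonnegative profits $v_i$ are given, together with $m\le n$ knapsacks of
arbitrary capacities. One seeks a packing of a subset of the items with the
largest total profit.

\begin{theorem}\label{knapsack}
Suppose that the weights are integers in $[1,U]$. In time polynomial in the
input length and $U$, a deterministic algorithm finds a packing that respects
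all capacities and whose profit is at least the optimum minus
$$O\big(\log(nU)\,(\log\log(nU))^2\big)\cdot\max_iv_i.$$
In particular, if all items fit, then all but $O(\log(nU)(\log\log(nU))^2)$
of them can be packed in this time.
\end{theorem}

\begin{proof}
We may take the capacities to be integers at most $nU$. Consider the
following linear program. Item $i$ is selected to an extent $\xi_i\in[0,1]$.
Each knapsack has a probability distribution on the multisets of weights
that fit into it. For each $w$, the expected number of entries of weight $w$
is $\sum_{i:w_i=w}\xi_i$. Maximize $\sum v_i\xi_i$ by the method of Lemma
\ref{lp}. The value is at least the optimum.

Round $\xi$ by repeated use of Lemma \ref{round}, with one list ordered by
weight and one by profit, both of step $16$. Every stretch changes by at
most an integer $D'=O(\log n)$. By summation by parts, the profit falls by at
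most $D'\max v_i$. Delete the $D'$ heaviest selected items, or all of them if
there are fewer. For every $w$, the remaining set $I$ has at most
$\sum_{i:w_i\ge w}\xi_i$ items of weight at least $w$.

Put $L=L(2n,U)$. It suffices to pack all but $3L$ items of $I$, so assume
$|I|>L$. Call the $L$ heaviest items of $I$ special, and lower their weights
to the smallest weight $u$ among them. If some capacity exceeds $nu$, all
other items of $I$ fit into that knapsack. Otherwise the capacities and the
negated weights, divided by $u$, form a signed partition instance with
exactly $m$ sources.

Its relaxation is feasible with $s=s'=0$ in every option. Indeed, by the
inequalities above, the items of $I$ can be assigned fractionally to entries
of the linear program that are at least as heavy. Replace each entry at
random by an assigned weight, or by nothing, in these proportions. Fill each
knapsack up with dummies. Their expected number is correct because the totals
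agree.

Apply Theorem \ref{core}. Merge the remainder with the groups that contain
special items, and delete the special items. This leaves at least $m-2L$
groups with nonnegative sums. Lemma \ref{split} gives exactly $m$ groups
after at most $2L$ further deletions. Each group contains a source, hence
exactly one. The groups therefore form the required packing. The last
assertion is the case of unit profits.
\end{proof}

\section{Conclusion and future work}
MAP is strongly NP-hard, yet on polynomially bounded data its optimal value
can be reached in polynomial time once $O(\log n(\log\log n)^2)$ tasks are
rejected. Multiple knapsack with polynomially bounded integer weights can be
solved up to the same number of items. A bound of $t$ rejected items gives a
bin packing with $t$ extra bins. A bound of $o(\log n)$ would therefore
improve the guarantee of [13] on such data, for instances whose optimum is
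polynomially related to $n$.

Three questions remain. The first is whether the factor $(\log\log n)^2$ can
be removed. The second is whether the bound can be made to depend on $m$
alone. The third concerns exponentially large data. There Theorem
\ref{scheme} allows any inverse polynomial error in polynomial time, but
Theorem \ref{exact} is only pseudo-polynomial and its bound grows with the
length of the numbers. The rounding depends on that length through
(\ref{sparse}) and through the number of pieces in (\ref{piece}), and we do
not know whether this dependence is necessary.

\end{document}
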